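\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\operatorname{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bI}{\mathbf I}
\newcommand{\bM}{\mathbf M}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\Smc}{\mathcal S_{\rm mc}(\varepsilon)}

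\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Permutation Proof of the Joint Null Limit for Ridge-Regularized Hotelling Change-Point Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ridge-regularized Hotelling-type (RHT) change-point scans at finitely many ridge values have a joint Gaussian null limit. This is the main theorem of Zhao, Zhou and Feng (2026), and we give a short proof of it that needs no fluctuation theory for random matrices. Once the unordered sample is fixed, each scan is a quadratic form in a random permutation, and the RHT standardization is essentially its permutation mean and variance. The limit then follows from a characteristic-function identity and Doob's inequality, both applied to bounded independent variables. The only random-matrix theorem used is the Mar\v{c}enko--Pastur law. The proof requires four moments, identifies the cross-ridge correlation, and covers the continuous multiple-change scan.
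\end{abstract}

\section{Introduction}

Hotelling's statistic measures a mean contrast in the metric of the inverse sample covariance matrix. When the dimension $p$ is proportional to the sample size $n$, its null law is usually derived from fluctuation theory for resolvents; see Pan and Zhou \cite{panzhou}. Ridge-regularized versions, which remain defined for $p>n$, were studied by Chen et al.\ \cite{chen2011} and Li et al.\ \cite{li2020}. Li and Xu \cite{lixu} turned them into change-point tests by scanning over pairs of adjacent segments. Zhao, Zhou and Feng \cite{zzf} combined the resulting p-values over a finite ridge grid by the Cauchy rule. Their calibration rests on their Theorem~1, the joint weak convergence of the scans under the null hypothesis.

The proof in \cite{zzf} truncates the entries and expands resolvent bilinear forms as martingales in the observations. It evaluates the conditional variance through deterministic equivalents for products of two resolvents, and then restores the sample mean and the empirical standardization. The mean expansions, increment bounds and convergence rates needed along the way are taken from \cite{lixu}. The current version of \cite{lixu} also contains a joint limit (Theorem~3.1 there). It includes the continuous multiple-change scan and an explicit cross-ridge kernel, and it assumes moments of all orders and $o(n^{-1/2})$ rates for the aspect ratio and the population spectrum.

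Randomization is another source of Gaussian limits. Quadratic permutation statistics go back to Daniels \cite{daniels}; see also Barbour and Eagleson \cite{barbour}. Chen and Zhang \cite{chenzhang} and Chu and Chen \cite{chuchen} obtained Gaussian-process limits for graph-based change-point scans under the permutation null, and these are the closest precedents for our Theorem~\ref{thm:perm}. Silverstein \cite{silverstein} used sign and permutation invariance to study sample eigenvectors. For Hotelling-type statistics, conditioning on everything but the signs of the observations is used by Feng, Zhou and Wang \cite{fzw}, Song, Wen and Feng \cite{swf} and Li, Pan and Zhou \cite{lpz}. That device requires a symmetric distribution; in \cite{lpz} the asymmetric case takes a further replacement argument.

We randomize the time order, which requires no symmetry. Reordering the sample leaves the covariance matrix unchanged, so the resolvent can be held fixed throughout. It enters through one bounded $n\times n$ matrix for each ridge value. About these matrices we need just two laws of large numbers: their diagonals are small, and the normalized traces of their products converge. The central limit theorem and the tightness bound are proved for deterministic matrices. For this we generate the order from independent uniform labels, as H\'ajek \cite{hajek} did for linear permutation statistics; Beffara, Donati-Martin and Rouault \cite{bdr} use such labels for truncations of random matrices. Since all the variables involved are bounded, the tails of the data play no part in either step.

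Section~2 defines the statistics and rewrites them as permutation quadratic forms. Section~3 states the joint null limit and the permutation theorem behind it, and Section~4 comments on the scope of the method. The Appendix contains the proofs.

\section{Problem formulation, fixed-ridge statistics and permutation form}

\subsection{Problem formulation and fixed-ridge statistics}

We use the model and statistics of \cite{lixu,zzf}. The observations are
\[
    \bm X_j=\bmu_j+\bSigma_p^{1/2}\bm Z_j\in\R^p,\qquad j=1,\ldots,n,
\]
and the null hypothesis is $H_0:\bmu_1=\cdots=\bmu_n$. Write $\bX=(\bm X_1,\ldots,\bm X_n)$ and $\bPi=\bI_n-n^{-1}\bm 1\bm 1^T$. The sample covariance matrix $\bS_n=n^{-1}\bX\bPi\bX^T$ has eigenvalues $\alpha_1,\ldots,\alpha_p$.

For fixed $\varepsilon\in(0,1/2)$ and $n\ge1/\varepsilon$, let
\[
    \Smc=\{(t_1,t_2,t_3)\in[0,1]^3:\ t_2-t_1\ge\varepsilon,\ t_3-t_2\ge\varepsilon\}.
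\]
A triple $s\in\Smc$ determines the segments $\mathcal I_a=\{j:\lfloor nt_a\rfloor<j\le\lfloor nt_{a+1}\rfloor\}$, $a=1,2$. Denote their sizes by $n_1,n_2$, put $N(s)=n_1n_2/(n_1+n_2)$, and define $\bm v_s\in\R^n$ by
\[
    v_{s,j}=N(s)^{1/2}\big[n_2^{-1}1\{j\in\mathcal I_2\}-n_1^{-1}1\{j\in\mathcal I_1\}\big].
\]
This is a unit vector orthogonal to $\bm 1$, and $\bX\bm v_s$ is $N(s)^{1/2}$ times the difference of the two segment means. For $\lambda>0$, the raw and standardized RHT statistics are
\[
    V_\lambda(s)=\bm v_s^T\bX^T(\bS_n+\lambda\bI_p)^{-1}\bX\bm v_s,
    \qquad
    D_\lambda(s)=\frac{V_\lambda(s)-p\widehat\Theta_\lambda}{(p\widehat\Gamma_\lambda)^{1/2}}.
\]
Here, with $\gamma_n=p/(n-1)$ and $\tilde\alpha_j=n\alpha_j/(n-1)$,
\[
    \widehat m_\lambda=\frac1p\sum_{j=1}^p\frac1{\tilde\alpha_j+\lambda},\qquad
    \widehat m'_\lambda=\frac1p\sum_{j=1}^p\frac1{(\tilde\alpha_j+\lambda)^2},\qquad
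    \widehat\Theta_\lambda=1-\lambda\widehat m_\lambda,
\]
\[
    \widehat\Gamma_\lambda=2(1-\gamma_n\widehat\Theta_\lambda)\widehat\Theta_\lambda
    -2(\lambda\widehat m_\lambda-\lambda^2\widehat m'_\lambda).
\]
We set $D_\lambda=0$ when $\widehat\Gamma_\lambda$ is not positive, an event whose probability will tend to zero. The test statistic for a scan set $\calS\subseteq\Smc$ is $T_\lambda=\sup_{s\in\calS}D_\lambda(s)$. A common shift of the observations changes none of these quantities, so under $H_0$ we take $\bmu_j=0$.

\subsection{The scan as a permutation quadratic form}

Put $\bY=n^{-1/2}\bX\bPi$ and $h_\lambda(x)=x/(x+\lambda)$, and define
\[
    \bA_\lambda=\bY^T(\bY\bY^T+\lambda\bI_p)^{-1}\bY=h_\lambda(\bY^T\bY),
    \qquad
    \theta_\lambda=\frac{\tr\bA_\lambda}{n-1},
    \qquad
    \bB_\lambda=\bA_\lambda-\theta_\lambda\bPi.
\]
The eigenvalues of $\bA_\lambda$ lie in $[0,1]$ and $\bA_\lambda\bm 1=0$. Hence $\theta_\lambda\in[0,1]$, and $\bB=\bB_\lambda$ satisfies
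\begin{equation}\label{eq:alg}
    \bB=\bB^T,\qquad \|\bB\|_{\op}\le1,\qquad \bB\bm 1=0,\qquad \tr\bB=0.
\end{equation}
Since $\bS_n=\bY\bY^T$ and $\bPi\bm v_s=\bm v_s$,
\[
    V_\lambda(s)=n\bm v_s^T\bA_\lambda\bm v_s=n\theta_\lambda+n\bm v_s^T\bB_\lambda\bm v_s.
\]
The standardizing quantities can be rewritten as
\[
    p\widehat\Theta_\lambda=\sum_jh_\lambda(\tilde\alpha_j),
    \qquad
    \frac p2\widehat\Gamma_\lambda=\sum_jh_\lambda(\tilde\alpha_j)^2
    -\frac1{n-1}\Big\{\sum_jh_\lambda(\tilde\alpha_j)\Big\}^2.
\]
With $\alpha_j$ in place of $\tilde\alpha_j$, the right sides are exactly $(n-1)\theta_\lambda$ and $\tr\bB_\lambda^2$. Moreover $0\le h_\lambda(\tilde\alpha_j)-h_\lambda(\alpha_j)\le1/(n-1)$. For $p=O(n)$ it follows that $p\widehat\Theta_\lambda=n\theta_\lambda+O(1)$ and $p\widehat\Gamma_\lambda=2\tr\bB_\lambda^2+O(1)$, with nonrandom bounds on the errors.

Let $\pi$ be a uniform random permutation of $\{1,\ldots,n\}$, independent of the data. Let $D_\lambda^\pi$ be the statistic computed after moving each observation $i$ to position $\pi(i)$. The move preserves $\bS_n$ and permutes the rows and columns of $\bB_\lambda$. Therefore
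\begin{equation}\label{eq:rep}
    D^\pi_\lambda(s)=\frac{\Xi_n(\bB_\lambda,s)+O(n^{-1/2})}{\{2n^{-1}\tr\bB_\lambda^2+O(n^{-1})\}^{1/2}},
    \qquad
    \Xi_n(\bB,s)=\sqrt n\sum_{i,j}B_{ij}v_{s,\pi(i)}v_{s,\pi(j)},
\end{equation}
whenever $\widehat\Gamma_\lambda>0$. The error terms depend on neither $s$ nor $\pi$.

\section{Asymptotic validity}

\begin{assumption}[RHT regularity]\label{ass}
The vectors $\bm Z_1,\ldots,\bm Z_n$ are i.i.d. Their coordinates are independent, centered and of variance one, with fourth moments bounded by a constant. As $n\to\infty$, we have $\gamma_n\to\gamma\in(0,\infty)$ and $\|\bSigma_p\|_{\op}=O(1)$, and the empirical spectral distribution of $\bSigma_p$ tends weakly to a law $H\ne\delta_0$. The number $L$ is fixed, and the deterministic ridge values satisfy $\lambda_{\ell,n}\to\lambda_{\ell,0}\in(0,\infty)$ for $1\le\ell\le L$. The scan set $\calS$ is a fixed nonempty subset of $\Smc$.
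\end{assumption}

\begin{remark}
This contains the setting of \cite[Theorem~1]{zzf}. That the $\bm Z_j$ are i.i.d.\ vectors is part of model (1.1) of \cite{lixu}, which \cite{zzf} adopts without repeating the condition. The truncation step in \cite[Lemma~A.3]{zzf} in fact gives every entry the law of $Z_{11}$, whereas here the law may vary with the coordinate and with $n$. The single-change scan $\{(0,t,1):\varepsilon\le t\le1-\varepsilon\}$ and all discretized multiple-change scans are subsets of $\Smc$.
\end{remark}

The limiting covariance has a temporal factor and a spectral factor. The temporal factor is
\[
    K_0(s,r)=\frac{\kappa(s,r)^2}{\kappa(s,s)\kappa(r,r)},
    \qquad
    \kappa(s,r)=\int_0^1u_su_r,
    \qquad
    u_s=\frac{1_{(t_2,t_3]}}{t_3-t_2}-\frac{1_{(t_1,t_2]}}{t_2-t_1}.
\]

The spectral factor comes from the Mar\v{c}enko--Pastur law, which we use in the form of Bai and Zhou \cite[Theorem~1.1]{baizhou}. Let $p/n$ and $\bSigma_p$ be as in Assumption~\ref{ass}. Suppose that the $\bm X_j$ are i.i.d.\ and centered, with covariance $\bSigma_p$, and that $\Var(\bm X_1^T\bM\bm X_1)=o(n^2)$ uniformly over deterministic symmetric $\bM$ with $\|\bM\|_{\op}\le1$. Then the empirical spectral distribution of the $n\times n$ matrix $n^{-1}\bX^T\bX$ converges weakly, almost surely, to a nonrandom law $\nu$ on $[0,\infty)$. This law is determined by $(\gamma,H)$, and $g_\lambda=\int(x+\lambda)^{-1}d\nu(x)$ satisfies
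\begin{equation}\label{eq:mp}
    \lambda=\frac1{g_\lambda}-\gamma\int\frac{\tau\,dH(\tau)}{1+\tau g_\lambda},\qquad\lambda>0.
\end{equation}
The variance condition holds under Assumption~\ref{ass} and $H_0$, because for symmetric $\bM$
\begin{equation}\label{eq:qf}
    \Var(\bm Z_1^T\bM\bm Z_1)=2\sum_{i\ne k}M_{ik}^2+\sum_i(EZ_{i1}^4-1)M_{ii}^2\le Cp\|\bM\|_{\op}^2.
\end{equation}
Let $\bD_p(\lambda)=(\lambda g_\lambda\bSigma_p+\lambda\bI_p)^{-1}$, the usual deterministic equivalent of the ridge resolvent, and define
\begin{align*}
    b(\lambda,\eta)&=\int h_\lambda h_\eta\,d\nu-\int h_\lambda\,d\nu\int h_\eta\,d\nu,\\
    \chi(\lambda,\eta)&=\gamma\int\frac{\tau^2g_\lambda g_\eta\,dH(\tau)}{(1+\tau g_\lambda)(1+\tau g_\eta)}
    =\lim_{n\to\infty}\frac1n\tr\big[\{\bI_p-\lambda\bD_p(\lambda)\}\{\bI_p-\eta\bD_p(\eta)\}\big].
\end{align*}
Write $b_{\ell m}$ and $\chi_{\ell m}$ for their values at $(\lambda_{\ell,0},\lambda_{m,0})$.

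\begin{theorem}[Finite-grid joint RHT null limit]\label{thm:joint}
Under Assumption~\ref{ass} and $H_0$,
\[
    (D_{\lambda_{1,n}},\ldots,D_{\lambda_{L,n}})\xrightarrow{d}(G_1,\ldots,G_L)
    \qquad\text{in }\ell^\infty(\calS)^L.
\]
The limit is a centered Gaussian process with almost surely continuous paths and covariance $\Cov\{G_\ell(s),G_m(r)\}=\rho_{\ell m}K_0(s,r)$, where
\begin{equation}\label{eq:rho}
    \rho_{\ell m}=\frac{b_{\ell m}}{(b_{\ell\ell}b_{mm})^{1/2}}
    =\frac{\chi_{\ell m}}{1-\chi_{\ell m}}
    \left\{\frac{(1-\chi_{\ell\ell})(1-\chi_{mm})}{\chi_{\ell\ell}\chi_{mm}}\right\}^{1/2}\in(0,1].
\end{equation}
In particular $\rho_{\ell\ell}=1$, so each $G_\ell$ has the pivotal covariance $K_0$. The distribution function $F_{\calS}$ of $\sup_{\calS}G_\ell$ is continuous, and the p-values $P_\lambda=1-F_{\calS}(T_\lambda)$ satisfy
\[
    (P_{\lambda_{\ell,n}})_{\ell\le L}\xrightarrow{d}
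    \Big(1-F_{\calS}\big\{\sup_{s\in\calS}G_\ell(s)\big\}\Big)_{\ell\le L}.
\]
\end{theorem}

Thus $\rho_{\ell m}$ is the correlation of $(x+\lambda_{\ell,0})^{-1}$ and $(x+\lambda_{m,0})^{-1}$ when $x$ has law $\nu$. It agrees with the kernel in \cite[(3.8)]{lixu}. The second expression in \eqref{eq:rho} gives the dependence on cross-products of deterministic equivalents asserted in \cite{zzf}.

By \eqref{eq:rep}, Theorem~\ref{thm:joint} reduces to a statement about deterministic matrices.

\begin{theorem}[Permutation limit]\label{thm:perm}
For each $n$, let $\bB_1,\ldots,\bB_L$ be deterministic $n\times n$ matrices satisfying \eqref{eq:alg}. Suppose that, for some numbers $b_{\ell m}$,
\begin{equation}\label{eq:lln}
    n^{-1}\sum_i(\bB_\ell)_{ii}^2\to0,
    \qquad
    n^{-1}\tr(\bB_\ell\bB_m)\to b_{\ell m},
    \qquad 1\le\ell,m\le L.
\end{equation}
Then $\{\Xi_n(\bB_\ell,\cdot)\}_{\ell\le L}$ converges weakly in $\ell^\infty(\Smc)^L$ to a centered Gaussian process with continuous paths and covariance $2b_{\ell m}K_0(s,r)$. The same holds if $n$ runs through a subsequence.
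\end{theorem}

\section{Discussion}

The permutation form explains the product structure of the limit. The factor $K_0$ comes from the random order, and $\rho_{\ell m}$ is the limiting cosine of the angle between two fixed matrices in the trace inner product. It also explains why no convergence rates are needed. The empirical centering cancels $n\theta_\lambda$ up to a bounded error for every sample, so it never has to be compared with a deterministic quantity.

The size theorem for the Cauchy combination in \cite{zzf} is deduced from the convergence of the p-value vector alone. It therefore extends to the continuous multiple-change scan. Our proof also gives this convergence conditionally on the data. Under $H_0$, random reordering thus consistently estimates the joint law of the cross-ridge p-values, which is the kind of resampling calibration proposed as an extension in \cite{zzf}.

Independence of the coordinates and their fourth moments enter only through \eqref{eq:qf}. Exchangeability in time is essential to the method. Models beyond that of \cite{lixu}, with serial dependence or with an innovation law that changes over time, would need an additional argument.

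\appendix

\section{Proofs}

The letter $C$ denotes constants that do not depend on $n$. Besides the Mar\v{c}enko--Pastur law and Doob's $L^q$ maximal inequality, we use four general facts.
\begin{enumerate}
\item[(F1)] For independent centered variables, $E(\sum_i\zeta_i)^4\le3(\sum_iE\zeta_i^2)^2+\sum_iE\zeta_i^4$. This follows by expanding the power.
\item[(F2)] If $\Psi$ is a square-integrable function of independent variables and $\Psi^{(k)}$ is its value after the $k$th variable is resampled, then $\Var\Psi\le\frac12\sum_kE(\Psi^{(k)}-\Psi)^2$. This is the Efron--Stein inequality; see Steele \cite{steele}.
\item[(F3)] Suppose that bounded processes on a compact metric space have convergent finite-dimensional laws and are asymptotically uniformly equicontinuous in probability. Then they converge weakly in $\ell^\infty$ to a process with continuous paths \cite[Section~1.5]{vdvw}.
\item[(F4)] If $G$ is a separable, almost surely bounded, centered Gaussian process with unit variances, then $\Pbb(|\sup G-x|\le\delta)\le4\delta(1+E\sup G)<\infty$ for all $x\in\R$ and $\delta>0$ \cite[Theorem~2.1]{cck}. This is used only for the continuity of $F_{\calS}$.
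\end{enumerate}

\begin{lemma}[Diagonals and traces]\label{lem:lln}
Under Assumption~\ref{ass} and $H_0$, the matrices $\bB_\ell=\bB_{\lambda_{\ell,n}}$ satisfy \eqref{eq:lln} in probability, with $b_{\ell m}=b(\lambda_{\ell,0},\lambda_{m,0})$. For all $\lambda,\eta>0$,
\begin{equation}\label{eq:b}
    0<\chi(\lambda,\eta)<1,
    \qquad
    b(\lambda,\eta)=\lambda g_\lambda\,\eta g_\eta\,\frac{\chi(\lambda,\eta)}{1-\chi(\lambda,\eta)}>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_{\ell,n}$ and $\bA_\lambda^0=h_\lambda(n^{-1}\bX^T\bX)$. The matrices $\bY^T\bY$ and $n^{-1}\bX^T\bX$ differ by a matrix of rank at most two. By the resolvent identity, $\bA_\lambda-\bA_\lambda^0$ also has rank at most two, and its operator norm is at most one. With $\|\cdot\|_F$ the Frobenius norm, this gives
\begin{equation}\label{eq:rank}
    \|\bB_\lambda-(\bA_\lambda^0-\theta_\lambda\bI_n)\|_F\le3,
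    \qquad
    \theta_\lambda=n^{-1}\tr\bA_\lambda^0+O(n^{-1}).
\end{equation}
The bounded continuous functions $h_{\lambda_{\ell,n}}$ converge uniformly on $[0,\infty)$ to $h_{\lambda_{\ell,0}}$. The second limit in \eqref{eq:lln} now follows from \eqref{eq:rank} and the Mar\v{c}enko--Pastur law.

For the first limit, let $\bR=(n^{-1}\bX\bX^T+\lambda\bI_p)^{-1}$, and let $\bR_j$ be the same matrix with $\bm X_j$ replaced by zero. The Sherman--Morrison formula gives
\[
    (\bA_\lambda^0)_{jj}=n^{-1}\bm X_j^T\bR\bm X_j=h_1(n^{-1}\bm X_j^T\bR_j\bm X_j).
\]
Given $\bR_j$, the argument of $h_1$ has mean $n^{-1}\tr(\bSigma_p\bR_j)$ and, by \eqref{eq:qf}, variance at most $C/n$. This mean is within $C/n$ of $n^{-1}\tr(\bSigma_p\bR)$, because $\bR_j-\bR$ has rank at most one and norm at most $1/\lambda$. Put $z=h_1\{n^{-1}\tr(\bSigma_p\bR)\}$. Since $h_1$ is $1$-Lipschitz on $[0,\infty)$, we obtain $E\sum_j\{(\bA_\lambda^0)_{jj}-z\}^2\le C$. The diagonal entries of $\bB_\lambda$ sum to zero, so subtracting a common number from them cannot decrease their sum of squares. By \eqref{eq:rank},
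\[
    E\sum_j(\bB_\lambda)_{jj}^2\le E\sum_j\{(\bB_\lambda)_{jj}-(z-\theta_\lambda)\}^2\le C.
\]

Finally, put $c=\int(x+\lambda)^{-1}(x+\eta)^{-1}d\nu(x)>0$. Then $g_\lambda-g_\eta=(\eta-\lambda)c$ and $b(\lambda,\eta)=\lambda\eta(c-g_\lambda g_\eta)$. Subtracting the equations \eqref{eq:mp} at $\lambda$ and $\eta$ gives
\[
    g_\lambda g_\eta=c\{1-\chi(\lambda,\eta)\}
\]
for $\lambda\ne\eta$, and by continuity also for $\lambda=\eta$. Since $H\ne\delta_0$, we have $\chi(\lambda,\eta)>0$, and \eqref{eq:b} follows.
\end{proof}

The next two lemmas do not involve the data. Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1]$. For a bounded Borel function $f$ on $(0,1]$, write $\xi_i(f)=f(U_i)-\int f$. For a deterministic matrix $\bB$ satisfying \eqref{eq:alg}, define
\[
    Q_{\bB}(f,\tilde f)=n^{-1/2}\sum_{i\ne j}B_{ij}\xi_i(f)\xi_j(\tilde f),
    \qquad
    d_{\bB}(f)=n^{-1/2}\sum_iB_{ii}\xi_i(f).
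\]
The letters $I,J$ denote intervals of the form $(a,t]\subseteq(0,1]$, and also their indicator functions.

The first lemma is a central limit theorem of de Jong type \cite{dejong}. We prove it directly by the characteristic-function form of Stein's method, due to Tikhomirov \cite{tikhomirov}.

\begin{lemma}[Finite-dimensional limit]\label{lem:clt}
Assume the hypotheses of Theorem~\ref{thm:perm}. Fix indices $\ell_1,\ldots,\ell_M$ and bounded Borel functions $f_1,\ldots,f_M$ with integral zero. Then $\{Q_{\bB_{\ell_q}}(f_q,f_q)\}_{q\le M}$ converges in law to a centered normal vector with covariances
\[
    \sigma_{qq'}=2b_{\ell_q\ell_{q'}}\Big(\int f_qf_{q'}\Big)^2.
\]
\end{lemma}

\begin{proof}
Fix real numbers $c_1,\ldots,c_M$ and put $\sigma^2=\sum_{q,q'}c_qc_{q'}\sigma_{qq'}$. Let $\bC_q$ be $c_q\bB_{\ell_q}$ with its diagonal set to zero, so that $\|\bC_q\|_{\op}\le C$. Define
\[
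    \bm y_q=\bC_q\{f_q(U_1),\ldots,f_q(U_n)\}^T,
    \qquad
    w_j=\sum_qf_q(U_j)y_{q,j},
    \qquad
    W=n^{-1/2}\sum_jw_j.
\]
Then $W=\sum_qc_qQ_{\bB_{\ell_q}}(f_q,f_q)$, and it suffices to show that $W\xrightarrow{d}N(0,\sigma^2)$. We have $\|\bm y_q\|_2^2\le Cn$. The rows of $\bC_q$ have bounded Euclidean norm, so (F1) gives $Ey_{q,j}^4\le C$ and hence $Ew_j^4\le C$.

We first show that
\begin{equation}\label{eq:var}
    2n^{-1}\sum_jw_j^2\to\sigma^2\qquad\text{in }L^2.
\end{equation}
The sum $\sum_jw_j^2$ is the sum over $(q,q')$ of $\Psi=\bm y_q^T\bM\bm y_{q'}$, where $\bM$ is diagonal with entries $f_q(U_j)f_{q'}(U_j)$. Since $y_{q,j}$ and $y_{q',j}$ do not involve $U_j$,
\[
    2n^{-1}E\Psi=2\Big(\int f_qf_{q'}\Big)^2n^{-1}\tr(\bC_q\bC_{q'})\to c_qc_{q'}\sigma_{qq'}
\]
by \eqref{eq:lln}. Resampling $U_k$ adds to $\bm y_q$ a bounded multiple of the $k$th column of $\bC_q$, which leaves $y_{q,k}$ unchanged. In $\bM$ it alters only the entry $M_{kk}$. Hence
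\[
    |\Psi^{(k)}-\Psi|\le C\big\{|y_{q,k}y_{q',k}|+|(\bC_q\bM\bm y_{q'})_k|+|(\bC_{q'}\bM\bm y_q)_k|+|(\bC_q\bM\bC_{q'})_{kk}|\big\}.
\]
For each of the four terms, the sum over $k$ of the squares has expectation $O(n)$. Thus $\Var\Psi=O(n)$ by (F2), which proves \eqref{eq:var}.

Let $\psi_n(t)=Ee^{\ii tW}$. The variable $W-2n^{-1/2}w_j$ does not involve $U_j$, and $w_j$ has mean zero given the other labels. Therefore $E\{w_je^{\ii t(W-2n^{-1/2}w_j)}\}=0$, and
\begin{align*}
    \psi_n'(t)
    &=\ii n^{-1/2}\sum_jE\big\{w_je^{\ii tW}(1-e^{-2\ii tn^{-1/2}w_j})\big\}\\
    &=-tE\Big(e^{\ii tW}\,2n^{-1}\sum_jw_j^2\Big)+O\Big(t^2n^{-3/2}\sum_jE|w_j|^3\Big)
    =-\sigma^2t\psi_n(t)+o(1),
\end{align*}
uniformly for $t$ in bounded sets. Integrating the derivative of $e^{\sigma^2t^2/2}\psi_n(t)$ from zero gives $\psi_n(t)\to e^{-\sigma^2t^2/2}$.
\end{proof}

The second lemma combines two standard devices: decoupling by a random partition \cite[Section~6.1]{vershynin} and Cairoli's iteration of Doob's inequality \cite{cairoli}.

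\begin{lemma}[Uniform increment bound]\label{lem:max}
Let $\bB$ satisfy \eqref{eq:alg}. For an integer $k\ge2$, put $\omega_k=\sup_{|I|\le1/k}\sup_J|Q_{\bB}(I,J)|$. There is an absolute constant $C$ such that
\[
    E\sup_Id_{\bB}(I)^2\le Cn^{-1}\sum_iB_{ii}^2,
    \qquad
    E\omega_k^4\le C(k^{-1}+n^{-1}).
\]
\end{lemma}

\begin{proof}
Let $I_0$ have left endpoint $a$ and length at most $1/2$. For $t\in I_0$, the processes
\[
    \frac{\xi_i((a,t])}{1-(t-a)}=1-\frac{1\{U_i\notin(a,t]\}}{\Pbb\{U_i\notin(a,t]\}},\qquad i=1,\ldots,n,
\]
are independent right-continuous martingales, and their denominators lie in $[1/2,1]$. Every $I\subseteq I_0$ is a difference of two intervals $(a,t]$. So for fixed vectors $x_i$ in any normed space, Doob's inequality applied to the norm gives
\begin{equation}\label{eq:doob}
    E\sup_{I\subseteq I_0}\Big\|\sum_i\xi_i(I)x_i\Big\|^q\le CE\Big\|\sum_i\xi_i(I_0)x_i\Big\|^q,
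    \qquad q=2,4.
\end{equation}
Taking $q=2$ and $x_i=n^{-1/2}B_{ii}$, with $I_0$ equal to each half of $(0,1]$, proves the first bound.

For $\calT\subseteq\{1,\ldots,n\}$, let $Q^{\calT}$ be the part of the sum $Q_{\bB}$ with $i\in\calT$ and $j\notin\calT$. Then $Q_{\bB}$ is four times the average of $Q^{\calT}$ over all $2^n$ subsets. By convexity, it is enough to prove the second bound for each $Q^{\calT}$.

Let $I_0$ and $J_0$ have length at most $1/2$. First condition on the labels outside $\calT$, and apply \eqref{eq:doob} in the space of bounded functions of $J\subseteq J_0$ with the supremum norm. Then condition on the labels in $\calT$, and apply \eqref{eq:doob} in $\R$. This gives
\[
    E\sup_{I\subseteq I_0}\sup_{J\subseteq J_0}Q^{\calT}(I,J)^4
    \le CE\sup_{J\subseteq J_0}Q^{\calT}(I_0,J)^4
    \le CEQ^{\calT}(I_0,J_0)^4.
\]
Put $y_i=\sum_{j\notin\calT}B_{ij}\xi_j(J_0)$. Since $\|\bB\|_{\op}\le1$, we have $\sum_iy_i^2\le n$, and $Ey_i^4\le C$ by (F1). The second and fourth moments of $\xi_i(I_0)$ are at most $|I_0|$. Applying (F1) given the labels outside $\calT$,
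\[
    EQ^{\calT}(I_0,J_0)^4
    \le n^{-2}E\Big\{3|I_0|^2\Big(\sum_iy_i^2\Big)^2+|I_0|\sum_iy_i^4\Big\}
    \le C(|I_0|^2+n^{-1}|I_0|).
\]
Now cut $(0,1]$ into $k$ equal cells. An interval of length at most $1/k$ meets at most two of them. Summing the last bound over the $k$ cells $I_0$ and the two halves $J_0$ of $(0,1]$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
We use Theorem~\ref{thm:perm}, which is derived below from Lemmas~\ref{lem:clt} and \ref{lem:max}. Realize the samples for all $n$ on one probability space. By Lemma~\ref{lem:lln}, every subsequence has a further subsequence along which the matrices $\bB_{\lambda_{\ell,n}}$ satisfy \eqref{eq:lln} almost surely. Also $b_{\ell\ell}>0$. Fix the data and apply Theorem~\ref{thm:perm} along this further subsequence. By \eqref{eq:rep}, the conditional law of $\bm D_n^\pi=(D^\pi_{\lambda_{\ell,n}})_{\ell\le L}$ converges to the law of a continuous centered Gaussian process $\bm G$ with covariance
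\[
    \frac{2b_{\ell m}K_0(s,r)}{(2b_{\ell\ell})^{1/2}(2b_{mm})^{1/2}}=\rho_{\ell m}K_0(s,r).
\]
This law depends on neither the data nor the subsequence. Hence, for every bounded continuous $\Phi$ on $\ell^\infty(\calS)^L$,
\[
    E\{\Phi(\bm D_n^\pi)\mid\bX\}\to E\Phi(\bm G)\qquad\text{in probability},
\]
and so $E\Phi(\bm D_n^\pi)\to E\Phi(\bm G)$. No measurability issue arises, because $\bm D_n^\pi$ takes values in a finite-dimensional subspace for each $n$. Under $H_0$ the observations are i.i.d., so $\bm D_n^\pi$ has the same law as $(D_{\lambda_{\ell,n}})_{\ell\le L}$. This proves the process limit. Formula \eqref{eq:rho} follows from \eqref{eq:b} and the Cauchy--Schwarz inequality.

Each $G_\ell$ is continuous on the compact set $\Smc$ and has unit variance, so $F_{\calS}$ is continuous by (F4). The map $f\mapsto1-F_{\calS}(\sup_{\calS}f)$ is therefore continuous on $\ell^\infty(\calS)$. The continuous mapping theorem gives the limit of the p-values.
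\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}}

\begin{proof}
Realize $\pi(i)$ as the rank of $U_i$. Let $U_{(1)}<\cdots<U_{(n)}$ be the ordered labels, with $U_{(0)}=0$, and write $\hat t=U_{(\lfloor nt\rfloor)}$. For $s\in\Smc$, define
\[
    f_{n,s}=\{nN(s)\}^{1/2}\big\{n_2^{-1}1_{(\hat t_2,\hat t_3]}-n_1^{-1}1_{(\hat t_1,\hat t_2]}\big\},
    \qquad
    f_s=\kappa(s,s)^{-1/2}u_s.
\]
Then $\sqrt n\,v_{s,\pi(i)}=f_{n,s}(U_i)$. Both functions have the form $c_11_{(a_1,a_2]}+c_21_{(a_2,a_3]}$, with heights $c_1,c_2$ bounded in terms of $\varepsilon$. Their heights differ by $O(n^{-1})$ uniformly in $s$, because $|n_a/n-(t_{a+1}-t_a)|\le1/n$. Their endpoints differ by at most $\sup_t|\hat t-t|$, which is $o_p(1)$ by the Glivenko--Cantelli theorem.

Fix $\bB=\bB_\ell$. Since $\bB\bm 1=0$, the quadratic form is unchanged when $f_{n,s}$ is replaced by $\bar f_{n,s}=f_{n,s}-\int f_{n,s}$. Separating the diagonal and using $\tr\bB=0$, we obtain the pathwise identity
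\[
    \Xi_n(\bB,s)=n^{-1/2}\sum_{i,j}B_{ij}\bar f_{n,s}(U_i)\bar f_{n,s}(U_j)
    =Q_{\bB}(f_{n,s},f_{n,s})+d_{\bB}(\bar f_{n,s}^{\,2}).
\]
The function $\bar f_{n,s}^{\,2}$ is a bounded step function with at most four steps. The last term is therefore at most $C\sup_I|d_{\bB}(I)|$ in absolute value, and this is $o_p(1)$ by Lemma~\ref{lem:max} and \eqref{eq:lln}.

Let $f$ and $\tilde f$ be two functions of the above form whose heights and endpoints differ by at most $1/k$. Changing an endpoint adds a bounded multiple of one interval of length at most $1/k$. Changing a height adds $k$ such intervals, each with a coefficient of size at most $1/k$. Since $Q_{\bB}$ is symmetric and bilinear,
\[
    |Q_{\bB}(f,f)-Q_{\bB}(\tilde f,\tilde f)|=|Q_{\bB}(f-\tilde f,f+\tilde f)|\le C\omega_k.
\]
By Lemma~\ref{lem:max}, $E\omega_k^4\to0$ as $n\to\infty$ and then $k\to\infty$. Taking $(f,\tilde f)=(f_{n,s},f_s)$ gives
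\[
    \sup_{s\in\Smc}|\Xi_n(\bB,s)-Q_{\bB}(f_s,f_s)|=o_p(1).
\]
Taking $(f,\tilde f)=(f_s,f_r)$ shows that $s\mapsto Q_{\bB}(f_s,f_s)$ is asymptotically uniformly equicontinuous, because the heights of $f_s$ are uniformly continuous in $s$.

Finally, $\int f_s=0$ and $(\int f_sf_r)^2=K_0(s,r)$. By Lemma~\ref{lem:clt}, the finite-dimensional laws of $\{Q_{\bB_\ell}(f_s,f_s)\}_{\ell,s}$ converge to centered normal laws with covariance $2b_{\ell m}K_0(s,r)$. Fact (F3), applied on $\{1,\ldots,L\}\times\Smc$, completes the proof.
\end{proof}

\end{document}
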